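# Tight Iteration Complexity of Cyclic Coordinate Descent for Ill-Conditioned Dual SVM Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin (2014) showed that cyclic coordinate descent solves the dual of L1-loss SVM, with $l$ unit-norm instances and no bias term, in $O(\rho^3\theta^2Cl^2\log(Cl/\epsilon))$ cycles. Here $\rho$ is the norm of the Hessian, $\theta$ is a Hoffman constant, and $C\ge1$ is the penalty parameter. We improve this bound to

$$O\big(\beta^2\theta^2\log(2l/\epsilon)+\beta^2\theta C\big),\qquad \beta=\rho\log_2(4l/\rho).$$

We then construct training sets on which the method, started at zero, needs this many cycles up to an absolute constant. The lower bound holds for every $C\ge1$, provided that $\rho$ exceeds an absolute constant, $\theta$ is large enough in terms of $l$ and $\rho$, and $\epsilon\le\theta^{-3}$. In this range, the worst-case complexity is determined in all five parameters at once.

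**Keywords:** coordinate descent, error bound, Hoffman constant, lower bound, support vector machines

## 1. Introduction

Given unit-norm instances with labels $\pm1$, let $E\in\mathbb R^{n\times l}$ be the matrix whose columns are the instances multiplied by their labels. The dual of L1-loss SVM without a bias term is

$$\min_{\alpha\in\mathcal X} f(\alpha),\qquad f(\alpha)\equiv\tfrac12\|E\alpha\|^2-\mathbf 1^\top\alpha,\qquad \mathcal X\equiv[0,C]^l. \tag{1}$$

A standard solver minimizes $f$ exactly over $\alpha_1,\dots,\alpha_l$ in turn and repeats this cycle (Hsieh et al., 2008). Wang and Lin (2014, Section 3.4) proved that, from $\alpha=0$, each cycle multiplies the optimality gap by at most $\phi/(\phi+1)$, where for $C\ge1$

$$\phi=O(\rho^3\theta^2Cl^2). \tag{2}$$

Here $\rho=\|E^\top E\|$, and $\theta$ comes from the bound of Hoffman (1952). We ask how far (2) can be improved with the same parameters. For large $\theta$, and $\rho$ above an absolute constant, the best constant valid on the sublevel set of $\alpha=0$ is

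$$\phi=\Theta\big(\beta^2\theta(\theta+C)\big),\qquad \beta\equiv\rho\log_2(4l/\rho).$$

Moreover, only the part $\beta^2\theta^2$ is paid for each digit of accuracy. The part $\beta^2\theta C$ is paid once.

Several later works sharpen steps in the proof of (2). Beck and Shtern (2017) and Necoara et al. (2019) derive quadratic growth from Hoffman's bound. For (1), the constant of the latter is $O(\theta^2Cl)$. Gladin and Ibodova (2026), the closest work to ours, bound the contraction of a cycle through a growth constant and the triangular part of the Hessian. The norm of that part is controlled by triangular truncation estimates (Oswald, 1994; Li et al., 2018). Together these results give $\phi=O(\beta^2\theta^2Cl)$, the best bound that we can extract from the literature. Park (2026) gives a variational formula for the one-cycle factor, taken over all linear terms.

Less is known about lower bounds. For unconstrained quadratics, Oswald (1994) showed that a logarithm of the dimension is unavoidable for SOR, and Sun and Ye (2021) showed that the cyclic order can be slower than the random order by a factor of order $l^2$. Kao et al. (2004) studied how the iteration count of decomposition methods grows with $C$. Gladin and Ibodova (2026) gave a two-variable SVM with $C=1$ whose cycle count is inversely proportional to a boundary margin. These results do not say which of the effects can occur together.

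We settle this with a new error bound and two examples. In the first example, the iterates rotate slowly about an interior solution. In the second, they spiral over three faces of a cone toward its apex. Section 2 states the results and Section 3 gives the examples. Section 4 proves the error bound, Section 5 proves the complexity bounds, and Section 6 concludes. Supporting calculations are in the appendices.

## 2. Main Results

Norms are Euclidean or spectral unless marked otherwise. Let $f^*$ and $\mathcal X^*$ be the optimal value and optimal set of (1), and put

$$\Delta(\alpha)\equiv f(\alpha)-f^*,\qquad \operatorname{dist}(\alpha)\equiv\min_{\alpha^*\in\mathcal X^*}\|\alpha-\alpha^*\|,\qquad \mathcal S\equiv\{\alpha\in\mathcal X\mid f(\alpha)\le0\}.$$

We write $\alpha^r$ for the iterate after $r$ cycles, and $T(P)$ for the strictly lower triangular part of a matrix $P$.

**Definition 2.1 (Hoffman Constant)** *A triple $(u,v,s)\in\mathbb R^l\times\mathbb R^n\times\mathbb R$ is admissible if $\|u+E^\top v+s\mathbf 1\|=1$ and the rows of $I$, $E$, and $\mathbf 1^\top$ that carry nonzero coefficients are linearly independent. Let $\theta(E)$ be the supremum of $\|(u,v,s)\|$ over admissible triples.*

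This is the constant of Wang and Lin (2014, Theorem 4.6) for problem (1), with the multipliers of the two bounds on $\alpha_i$ merged into $u_i$. Clearly $\theta(E)\ge1$.

**Assumption 2.2** *The matrix $E$ has $l$ unit columns, $\|E^\top E\|\le\rho\le l$, and $\theta(E)\le\theta$.*

**Theorem 2.3 (Global Error Bound)** *Let Assumption 2.2 hold and $C>0$. Put $D\equiv\max_{\alpha\in\mathcal S}\|\alpha\|$ and $\chi\equiv3\theta(C+1)/D$. Then*

$$\operatorname{dist}(\alpha)\le\theta\sqrt{2\Delta(\alpha)}+\chi\Delta(\alpha),\qquad\forall\alpha\in\mathcal X, \tag{3}$$

$$\operatorname{dist}(\alpha)^2\le11\,\theta(\theta+C)\,\Delta(\alpha),\qquad\forall\alpha\in\mathcal S. \tag{4}$$

**Theorem 2.4 (Upper Bound)** *Let Assumption 2.2 hold, $C>0$, and $\alpha^0\in\mathcal S$. Then for all $r$,*

$$\Delta(\alpha^{r+1})\le\frac{\phi}{\phi+1}\Delta(\alpha^r) \tag{5}$$

*with $\phi=22\beta^2\theta(\theta+C)$. For $0<\epsilon\le1$, the gap is at most $\epsilon$ after $O(\beta^2\theta^2\log(2l/\epsilon)+\beta^2\theta C)$ cycles, with an absolute implied constant.*

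Our main result is that both terms are needed.

**Theorem 2.5 (Lower Bound)** *There is an absolute constant $c>0$ with the following property. For $10^5\le\rho\le l$, there is $\theta_0=\theta_0(l,\rho)\ge2l$ such that, for all $\theta\ge\theta_0$ and $C\ge1$:*

*(a) Some $E$ satisfying Assumption 2.2 gives, from $\alpha^0=0$,*

$$\Delta(\alpha^r)\ge\theta^{-9/4}\exp\Big(-\frac{r}{c\beta^2\theta^2}\Big),\qquad\forall r\ge0.$$

*(b) If $C\ge\theta$, some $E$ satisfying Assumption 2.2 gives, from $\alpha^0=0$,*

$$\Delta(\alpha^r)\ge\frac{Cl}{3\theta},\qquad\forall r\le c\beta^2\theta C.$$

*The same inequality holds from a point of $\mathcal S$ whose gap is at most $4Cl/\theta$.*

**Corollary 2.6 (Exact Order)** *Let $10^5\le\rho\le l$, $\theta\ge\theta_0(l,\rho)$, $C\ge1$, and $0<\epsilon\le\theta^{-3}$. Over all $E$ satisfying Assumption 2.2, the largest number of cycles needed to reach gap $\epsilon$ from zero is*

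$$\Theta\big(\beta^2\theta^2\log(1/\epsilon)+\beta^2\theta C\big).$$

*The least $\phi$ for which (5) holds for all such $E$ and all $\alpha^0\in\mathcal S$ is $\Theta(\beta^2\theta(\theta+C))$. All implied constants are absolute.*

The threshold $\theta_0$ does not depend on $C$ or $\epsilon$, so either term can dominate. We have not optimized numerical constants.

## 3. Examples: Two Slow Training Sets

This section proves Theorem 2.5. Fix $10^5\le\rho\le l$ and put

$$m\equiv6\lfloor l/36\rfloor,\qquad\lambda\equiv\rho/100.$$

Then $6m\le l\le7m$. Each example has a small parameter, $t$ or $\eta$, proportional to $1/\theta$. Here and in Appendix C, $O(\cdot)$ and $o(\cdot)$ refer to this parameter tending to zero. They may depend on $l$ and $\rho$, but are uniform in $C$.

### 3.1 Repeated Instances

Let $Z$ have unit columns $z_0,\dots,z_{m-1}$, and let $P=Z^\top Z$. We build $E$ from $m$ consecutive blocks. Block $i$ consists of $a_i\le2$ copies of $-z_i$ followed by $b_i$ copies of $z_i$. The lengths $a_i+b_i\in\{6,7\}$ are chosen to sum to $l$.

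In both examples $\|P\|\le\lambda+1$, so $\|E^\top E\|\le7\|P\|\le\rho$. The *reduced problem* is

$$\min\ h(\gamma)\equiv\tfrac12\gamma^\top P\gamma-\mathbf 1^\top\gamma\quad\text{subject to}\quad -a_iC\le\gamma_i\le(b_i-a_i)C. \tag{6}$$

Let $h^*$ be its optimal value and $\gamma^r$ its cyclic coordinate descent iterates from $\gamma^0=0$. For $\alpha\in\mathcal X$, let $A_i$ and $B_i$ be the sums of the variables belonging to $-z_i$ and $z_i$, respectively.

**Lemma 3.1** *Suppose that no coordinate of $\gamma^r$ with $a_i>0$ ever reaches its upper bound. If $A=B$ at $\alpha^0$, then $\Delta(\alpha^r)\ge h(\gamma^r)-h^*$ for all $r$.*

**Proof** We have $f(\alpha)=h(B-A)-2\sum_iA_i$. We first show by induction over the blocks that $B-A$ follows the reduced iteration.

Updating consecutive copies of a column minimizes $f$ over their sum, because each copy moves the sum toward its target as far as its own bounds permit. Let $g$ be the unconstrained minimizer of $h$ in coordinate $i$. Block $i$ therefore produces

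$$A_i^+=\operatorname{clip}_{[0,a_iC]}(B_i-g+2),\qquad B_i^+=\operatorname{clip}_{[0,b_iC]}(g+A_i^+).$$

If $a_i=0$, this is the reduced update. Otherwise $g<(b_i-a_i)C$, so $B_i^+-A_i^+=\max(g,-A_i^+)$. Either $A_i^+=a_iC$ or $A_i^+\ge2-g$. In both cases the maximum equals $\max(g,-a_iC)$, which is the reduced update.

Thus $f(\alpha^r)\ge h(\gamma^r)-2C\sum_ia_i$. Taking $A_i=a_iC$ and $B-A$ optimal for (6) shows that $f^*\le h^*-2C\sum_ia_i$. ∎

### 3.2 A Hessian Whose Kernel Is Rotated

Along the kernel of $P$, the iteration is governed by the compression of $I+T(P)$ to that kernel. The symmetric part of this compression is $I/2$. We make its skew part as large as Lemma A.2 allows, up to a constant. The next two lemmas are proved in Appendix B.

Let $\varphi_k\in\mathbb C^m$ have entries $m^{-1/2}\exp(2\pi\mathrm ikj/m)$, $0\le j<m$.

**Lemma 3.2** *For $d\in\{2,3\}$, there is a real positive semidefinite $m\times m$ matrix $P^\circ$ with unit diagonal and norm $\lambda$ such that:*

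1. *$P^\circ\mathbf 1=\nu\mathbf 1$ with $5/6\le\nu\le2$.*
2. *The kernel is spanned by $\varphi_{m/6}$, $\varphi_{5m/6}$, and, if $d=3$, $\varphi_{m/2}$.*
3. *In this basis, the compression of $I+T(P^\circ)$ to the kernel is diagonal. Its entries are $\frac12+\mathrm i\sigma$, $\frac12-\mathrm i\sigma$, and, if $d=3$, $\frac12$, where $\sigma\ge\beta/12000$.*

To control $\theta(E)$, we will move the kernel into general position. The following lemma lets us do so while keeping unit columns. Let $\mathcal N^\circ$ be $\ker P^\circ$ if $d=3$, and $\ker P^\circ+\operatorname{span}\{\mathbf 1\}$ if $d=2$. Let $\Pi^\circ$ be the orthogonal projector onto $(\mathcal N^\circ)^\perp$.

**Lemma 3.3** *For every three-dimensional subspace $\mathcal N$ near $\mathcal N^\circ$ and every vector $g$ near $\operatorname{diag}(\Pi^\circ P^\circ\Pi^\circ)$, there is $H\in\mathbb R^{(m-3)\times m}$ with kernel $\mathcal N$ and $\operatorname{diag}(H^\top H)=g$. The matrix $H$ is continuous in $(\mathcal N,g)$. Further, $H^\top H$ is affine in $g$ and equals $\Pi^\circ P^\circ\Pi^\circ$ at the unperturbed pair.*

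### 3.3 A Slow Rotation

We prove Theorem 2.5(a). Take $d=2$ and all $a_i=0$.

**Construction.** The matrix with rows $\sqrt{2/m}\,(\cos\frac{\pi i}3,\sin\frac{\pi i}3)$ has orthonormal columns spanning $\ker P^\circ$. Fix a small perturbation $K$ of it with $K^\top K=I$ and $K^\top\mathbf 1=0$. Fix a small $\delta\in(0,1/10)$. For $x^*\in\{0,4\delta e_1\}$, to be selected below, put

$$\gamma^*\equiv\mathbf 1/\nu+Kx^*,\qquad L\equiv K^\top-(\nu/m)x^*\mathbf 1^\top.$$

Then $LK=I$ and $L\gamma^*=0$. For small $t\ge0$, Lemma 3.3 gives $H_t$, with kernel spanned by $\mathbf 1$ and the columns of $K$, such that

$$Z\equiv\begin{bmatrix}\sqrt{\nu/m}\,\mathbf 1^\top\\[2pt] U\begin{bmatrix}H_t\\ tL\end{bmatrix}\end{bmatrix} \tag{7}$$

has unit columns. Here $U$ is an orthogonal matrix, which does not affect the iteration. Lemma C.2 chooses $K$, $\delta$, and $U$ so that $\theta(E)\le16/t$ for small $t>0$. We set $t=16/\theta$.

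The Gram matrix

$$P_t=(\nu/m)\mathbf 1\mathbf 1^\top+H_t^\top H_t+t^2L^\top L$$

is affine in $t^2$, and $P_0$ does not depend on $x^*$. We have $P_t\gamma^*=\mathbf 1$. Since $C\ge1$, the ball of radius $\delta$ about $\gamma^*$ lies in the interior of the box in (6), so $\gamma^*$ is optimal.

The sum of the first two terms of $P_t$ has kernel $\operatorname{range}K$, on which $L$ is injective. Hence there is $c_1>0$, independent of small $t$, such that

$$h(\gamma^*+y)-h^*\ge c_1\max\{\|(I-KK^\top)y\|^2,\ t^2\|y\|^2\}. \tag{8}$$

**The slow eigenvalue.** By Lemma A.1, a cycle that ends in the interior multiplies $\gamma-\gamma^*$ by

$$J_t\equiv I-(I+T(P_t))^{-1}P_t.$$

Let $G=K^\top(I+T(P_0))K$. It equals $I/2$ plus a skew matrix, so its eigenvalues are $\frac12\pm\mathrm i\sigma'$. We take the perturbation small enough that $\sigma'\ge0.9\sigma$.

For the eigenvalue $1$ of $J_0$, the columns of $K$ are a basis of right eigenvectors and the rows of $K^\top(I+T(P_0))$ are a basis of left eigenvectors. Their pairing $G$ is invertible, so this eigenvalue is semisimple. Since $K^\top P_tK=t^2I$, its first-order perturbation matrix with respect to $t^2$ is $-G^{-1}$, which has distinct eigenvalues.

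By analytic perturbation theory (Kato, 1966, Chapter II, Section 2.3), $J_t$ has an eigenvalue

$$\mu_t=1-\frac{t^2}{\frac12+\mathrm i\sigma'}+o(t^2),\qquad\text{so}\quad|\mu_t|\ge\exp(-t^2/\sigma^2)\ \text{ for small }t. \tag{9}$$

It has a unit left eigenvector $\psi_t\to\psi_0$, where $\psi_0K$ is a left eigenvector of $G$ and thus a nonzero multiple of $(1,\pm\mathrm i)$. In particular, $\psi_0$ vanishes on no nonzero real vector of $\operatorname{range}K$. With (8), this gives constants $c_2,c_3>0$ such that, for small $t$,

$$\|y\|\ge\delta\ \text{ and }\ h(\gamma^*+y)-h^*\le c_2\quad\Longrightarrow\quad|\psi_ty|\ge c_3. \tag{10}$$

**The zero start excites this eigenvalue.** From $h(\gamma^r)\le0$ and $P_t\succeq(\nu/m)\mathbf 1\mathbf 1^\top$, we get $\|\gamma^r\|_1\le3m$. Lemma A.1 then shows that the gap tends to zero, uniformly in $C$ and small $t$. Fix $r_1$, independent of both, after which the gap is at most $c_2$.

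At $t=0$, the point $\gamma^{r_1}$ does not depend on $x^*$. It is at distance at least $2\delta$ from one of the two candidates for $\gamma^*$, and we select that one. The iterates are bounded and clipping is nonexpansive, so $\gamma^{r_1}$ is continuous in $t$ uniformly in $C$. Thus $\|\gamma^{r_1}-\gamma^*\|\ge\delta$ for small $t$.

For $t>0$, (8) gives $\gamma^r\to\gamma^*$. Let $r_2\ge r_1$ be the last index with $\|\gamma^{r_2}-\gamma^*\|\ge\delta$. All later cycles end in the interior. By (10),

$$\|\gamma^r-\gamma^*\|\ge|\psi_t(\gamma^r-\gamma^*)|\ge c_3|\mu_t|^{r-r_2},\qquad r\ge r_2.$$

Using (8), (9), and monotonicity for $r<r_2$, we obtain

$$h(\gamma^r)-h^*\ge c_1c_3^2t^2\exp(-2rt^2/\sigma^2),\qquad\forall r\ge0.$$

For large $\theta$, the prefactor exceeds $\theta^{-9/4}$. Lemma 3.1, $t=16/\theta$, and $\sigma\ge\beta/12000$ now give Theorem 2.5(a). ∎

### 3.4 A Spiral on the Boundary

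We prove Theorem 2.5(b). Take $d=3$ and $\omega\equiv\sigma/\sqrt3\ge4$. Indices of vectors in $\mathbb R^3$ are read modulo $3$.

**Construction.** Let $K^\circ\in\mathbb R^{m\times3}$ have $i$th row $(-1)^ie_j^\top$, where $j\equiv i\pmod 3$. Its columns are orthogonal, span $\ker P^\circ$, and sum to $\sqrt m\,\varphi_{m/2}$. By Lemma 3.2, after exchanging two columns if necessary,

$$G^\circ\equiv K^{\circ\top}(I+T(P^\circ))K^\circ=\frac m3\Big(\frac12I+\omega W\Big),\qquad(Wx)_j\equiv x_{j+1}-x_{j-1}.$$

Choose *special* indices $i_1,i_2,i_3$ at which the rows of $K^\circ$ are $e_1^\top,e_2^\top,e_3^\top$.

Fix a small perturbation of $K^\circ$ with the same special rows and zero column sums. Subtract $\eta(1,1,1)$ from one non-special row and call the result $K$. Then

$$K^\top\mathbf 1=-\eta\mathbf 1.$$

Let $Z=UH$, where $U$ is orthogonal and $H$ comes from Lemma 3.3 with $\mathcal N=\operatorname{range}K$ and $g=\mathbf 1$. Set $a_{i_1}=1$, $a_{i_2}=a_{i_3}=0$, and $a_i=2$ otherwise.

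Lemma C.3 chooses the perturbation, as small as we wish, and $U$ so that $\theta(E)\le16m/\eta$ for small $\eta>0$. We set $\eta=16m/\theta$. The hypothesis $C\ge\theta$ becomes $\eta C\ge16m$.

**A potential.** To measure the distance from the axis of the spiral, define

$$V_j(x)\equiv\mathbf 1^\top x-3x_j+\frac{x_{j-1}-x_{j+1}}\omega,\qquad V(x)\equiv\max_jV_j(x).$$

For $x\ge0$, we have $V(x)\le2\,\mathbf 1^\top x$. If also $x_{j-1}=0$, then

$$V_{j-1}(x)-V_j(x)=\Big(3-\frac1\omega\Big)x_j+\frac2\omega x_{j+1}\ge\frac2\omega\mathbf 1^\top x. \tag{11}$$

Since $W\mathbf 1=0$ and $W^2=\mathbf 1\mathbf 1^\top-3I$,

$$\Big(\frac12I+\omega W\Big)^{-1}=\frac23\mathbf 1\mathbf 1^\top+\frac{\frac12(I-\frac13\mathbf 1\mathbf 1^\top)-\omega W}{\frac14+3\omega^2}.$$

Applied to column $j$ of this matrix, $V_j$ gives $-3/(\frac14+3\omega^2)>-\omega^{-2}$. Applied to column $j+1$, it gives a positive number. Applied to the sum of the columns, it gives zero.

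Put $T=T(P)$ and $G=K^\top(I+T)K$. By continuity, for a small enough perturbation and small $\eta$,

$$V_j(G^{-1}e_j),\ \ V_j(G^{-1}e_{j+1}),\ \ -V_j(G^{-1}\mathbf 1)\ \ge\ -\frac4{m\omega^2}. \tag{12}$$

In the same way, we may assume that the entries of $\mathbf 1^\top G$ lie in $(0,m/2)$ and that the rows of $K$ have $\ell_1$-norm below $5/4$. We may also assume that $\mathbf 1^\top P^\dagger\mathbf 1<2m$ at $\eta=0$, where $P^\dagger$ is the pseudoinverse, because the unperturbed value is $m/\nu$.

**Only three bounds matter.** For the moment, keep only the lower bounds at the special indices. Write $\gamma=Kx+q$, where $x_j=\gamma_{i_j}$ and $q$ vanishes at those indices. With $\xi\equiv x+Ce_1$, the three bounds read $\xi\ge0$.

The matrix $P$ is positive definite on the space of such $q$, uniformly in small $\eta$. If $q^*$ minimizes $h$ on this space, then

$$h(\gamma)-h^*=\tfrac12(q-q^*)^\top P(q-q^*)+\eta\,\mathbf 1^\top\xi. \tag{13}$$

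At $\gamma=0$, the first term tends to $\frac12\mathbf 1^\top P^\dagger\mathbf 1<m$, evaluated at $\eta=0$. The initial gap is therefore at most $m+\eta C\le\frac32\eta C$. By (13) and Lemma A.1,

$$\mathbf 1^\top\xi^r\le\tfrac32C,\qquad\|q^r\|+\|\gamma^{r+1}-\gamma^r\|=O(\sqrt{\eta C})=o(C), \tag{14}$$

uniformly in $r$.

Hence every coordinate of every iterate has absolute value at most $\frac54\cdot\frac32C+o(C)<2C$. The same holds for the minimizer. Restoring the other bounds of (6) changes neither the iterates nor $h^*$, and Lemma 3.1 applies.

**An exact recursion.** By Lemma A.1, the vector $P\gamma^r-\mathbf 1+(I+T)(\gamma^{r+1}-\gamma^r)$ vanishes outside the special indices. Its entries there form a vector $p^r\ge0$ in $\mathbb R^3$, with $p^r_j>0$ only if $\xi_j^{r+1}=0$. Define

$$\zeta^r\equiv\xi^r+G^{-1}K^\top(I+T)q^r.$$

Multiplying the vector above by $K^\top$ and using $K^\top P=0$ gives

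$$G(\zeta^{r+1}-\zeta^r)=p^r-\eta\mathbf 1. \tag{15}$$

By (14), both $\xi^r$ and $\xi^{r+1}$ equal $\zeta^r+o(C)$. Also $\zeta^0=Ce_1$, so $V(\zeta^0)\ge C$.

**The potential decreases slowly.** Suppose that $V(\zeta^r)\ge C/2$, and choose $j$ with $V(\zeta^r)=V_j(\zeta^r)$. For small $\eta$, both $\mathbf 1^\top\xi^r$ and $\mathbf 1^\top\xi^{r+1}$ are at least $C/5$.

We claim that $p^r_{j-1}=0$. Otherwise $\xi^{r+1}_{j-1}=0$, and (11) gives

$$V_{j-1}(\zeta^r)-V_j(\zeta^r)\ge\frac{2C}{5\omega}-o(C)>0,$$

contrary to the choice of $j$. So (12) and (15) give

$$V(\zeta^{r+1})-V(\zeta^r)\ge V_j(\zeta^{r+1}-\zeta^r)\ge-\frac4{m\omega^2}(\mathbf 1^\top p^r+\eta). \tag{16}$$

Let $R$ be the first index with $V(\zeta^R)<C/2$, or $R=\infty$ if there is none. If $R$ is finite, summing (15) and using (14) yields

$$\sum_{r<R}\mathbf 1^\top p^r=3\eta R+\mathbf 1^\top G(\zeta^R-\zeta^0)\le3\eta R+mC.$$

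Summing (16) then gives

$$\frac C2<\frac{4(4\eta R+mC)}{m\omega^2}\le\frac{16\eta R}{m\omega^2}+\frac C4,\qquad\text{so}\qquad R>\frac{m\omega^2C}{64\eta}=\frac{\sigma^2\theta C}{3072}.$$

For $r<R$, Lemma 3.1 and (13) show that $\Delta(\alpha^r)\ge\eta C/5\ge Cl/(3\theta)$.

This applies to every start with $A=B$, in particular to $\alpha^0=0$. It also applies to a start with $A_i=B_i=a_iC$, which lies in $\mathcal S$. For every $\alpha\in\mathcal X$, the vector $B-A$ satisfies the three special bounds, so $f^*\ge h^*-2C\sum_ia_i$. The gap at this second start is thus at most $\frac32\eta C\le4Cl/\theta$. This proves Theorem 2.5(b). ∎

## 4. Proof of the Global Error Bound

Wang and Lin (2014) apply Hoffman's bound once, to the residuals in $E\alpha$ and $\mathbf 1^\top\alpha$ together. We remove the two residuals one after the other. The first correction stays coordinatewise between $\alpha$ and a solution, as in proximity arguments for linear programs (Cook et al., 1986). The second involves only the multiplier of $\mathbf 1^\top$, for which we have a separate estimate.

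**Lemma 4.1 (Hoffman's Bound in Dual Form)** *Let $\mathcal B$ be a box and $x,x'\in\mathcal B$. Let $\bar x$ be the projection of $x$ onto $\{y\in\mathcal B\mid Ey=Ex',\ \mathbf 1^\top y=\mathbf 1^\top x'\}$. Then some admissible triple satisfies*

$$\|x-\bar x\|\le v^\top E(x-x')+s\mathbf 1^\top(x-x').$$

*If the equation for $\mathbf 1^\top y$ is omitted, the same holds with $s=0$.*

**Proof** This is the argument of Wang and Lin (2014, Appendix B). Assume $x\ne\bar x$. The optimality conditions give $(x-\bar x)/\|x-\bar x\|=u+E^\top v+s\mathbf 1$, with $u$ normal to $\mathcal B$ at $\bar x$. By Carathéodory's theorem, the triple can be taken admissible. Multiply by $x-\bar x$ and use $u^\top(x-\bar x)\le0$. ∎

**Lemma 4.2** *Every admissible triple has $|s|\le\chi$.*

**Proof** Take $\alpha\in\mathcal S$ with $\|\alpha\|=D>0$, and put $S=\mathbf 1^\top\alpha$. The box gives $D^2\le CS$, and $f(\alpha)\le0$ gives $\|E\alpha\|^2\le2S$. Multiplying the unit vector $u+E^\top v+s\mathbf 1$ by $\alpha$, we get

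$$|s|S\le(1+\theta)\|\alpha\|+\theta\|E\alpha\|\le\theta(2\sqrt C+\sqrt2)\sqrt S.$$

Since $\sqrt S\ge D/\sqrt C$, it follows that $|s|\le\theta(2C+\sqrt{2C})/D\le\chi$. ∎

**Proof of Theorem 2.3** Fix $\alpha^*\in\mathcal X^*$ and let $g=\nabla f(\alpha^*)$. Then

$$\Delta(\alpha)=\tfrac12\|E(\alpha-\alpha^*)\|^2+\sum_ig_i(\alpha_i-\alpha_i^*), \tag{17}$$

and each term of the sum is nonnegative by optimality.

Let $\mathcal B$ be the box with opposite corners $\alpha$ and $\alpha^*$. Let $\alpha'$ be the projection of $\alpha$ onto $\{y\in\mathcal B\mid Ey=E\alpha^*\}$. By Lemma 4.1 and (17),

$$\|\alpha-\alpha'\|\le\theta\sqrt{2\Delta(\alpha)}.$$

Because $\alpha'\in\mathcal B$, replacing $\alpha$ by $\alpha'$ increases no term of the sum in (17). Hence

$$0\le\mathbf 1^\top(\alpha^*-\alpha')=\Delta(\alpha')\le\Delta(\alpha).$$

Every $y\in\mathcal X$ with $Ey=E\alpha^*$ and $\mathbf 1^\top y=\mathbf 1^\top\alpha^*$ is optimal. Lemmas 4.1 and 4.2, now with the box $\mathcal X$, give $\operatorname{dist}(\alpha')\le\chi\Delta(\alpha)$. This proves (3).

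For $\alpha\in\mathcal S$, nonnegativity gives $\operatorname{dist}(\alpha)\le\sqrt2D$. Multiply (3) by $\operatorname{dist}(\alpha)$ and use $\theta\sqrt{2\Delta}\operatorname{dist}\le\theta^2\Delta+\frac12\operatorname{dist}^2$. This yields

$$\operatorname{dist}(\alpha)^2\le\big(2\theta^2+6\sqrt2\,\theta(C+1)\big)\Delta(\alpha).$$

Since $\theta\ge1$, (4) follows. ∎

## 5. Proofs of Theorem 2.4 and Corollary 2.6

**Proof of Theorem 2.4** Write $\Delta_r=\Delta(\alpha^r)$. The iterates remain in $\mathcal S$. If $\Delta_{r+1}>0$, Lemmas A.1 and A.2 give

$$\Delta_r-\Delta_{r+1}\ge\frac{\Delta_{r+1}^2}{2\beta^2\operatorname{dist}(\alpha^{r+1})^2}. \tag{18}$$

With (4), this proves (5).

To count cycles, note that $\Delta_0\le Cl$. Consider the levels $x=2^k\epsilon<Cl$, $k\ge0$. There are at most $\log_2(2l/\epsilon)+C$ of them. By (3), a point of $\mathcal S$ with gap in $(x,2x]$ satisfies

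$$\operatorname{dist}^2\le x\Lambda(x),\qquad\Lambda(x)\equiv\min\{2D^2/x,\ 8\theta^2+8\chi^2x\}.$$

By (18), each cycle ending with a gap in $(x,2x]$ lowers the gap by at least $x/(2\beta^2\Lambda(x))$. So there are at most $1+2\beta^2\Lambda(x)$ such cycles.

Since $D\le C\sqrt l$, we have $\theta^2\le\chi^2x$ whenever $x>l$. Therefore

$$\sum_x\Lambda(x)\le8\theta^2\log_2\frac{2l}\epsilon+16\sum_x\min\Big\{\frac{D^2}x,\chi^2x\Big\}\le8\theta^2\log_2\frac{2l}\epsilon+64\chi D. \tag{19}$$

The last step sums two geometric series that meet at $x=D/\chi$. As $\chi D=3\theta(C+1)$, the bound follows. ∎

**Proof of Corollary 2.6** The upper bounds follow from Theorem 2.4, because $2l\le\theta\le1/\epsilon$.

Since $\theta^{-9/4}\ge\epsilon^{3/4}$, the example of Theorem 2.5(a) needs at least $\frac c4\beta^2\theta^2\log(1/\epsilon)$ cycles. This suffices when $C<\theta$. When $C\ge\theta$, the example of Theorem 2.5(b) needs at least $c\beta^2\theta C$ cycles, and we take the slower of the two.

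Now suppose that (5) holds throughout the class. Letting $r\to\infty$ in Theorem 2.5(a) forces $\phi=\Omega(\beta^2\theta^2)$. If $C\ge\theta$, the second start in Theorem 2.5(b) gives $(1+1/\phi)^r\le12$ for $r=\lfloor c\beta^2\theta C\rfloor$. Hence $\phi=\Omega(\beta^2\theta C)$. ∎

**Remark 5.1** The factor $\beta^2$ is due to the cyclic order. Suppose instead that each coordinate is drawn independently and uniformly. As in Richtárik and Takáč (2014), one update lowers $f$ in expectation by

$$\frac1l\max_{y\in\mathcal X}\Big(\nabla f(\alpha)^\top(\alpha-y)-\frac12\|y-\alpha\|^2\Big)\ge\frac1{2l}\min\Big\{\Delta,\frac{\Delta^2}{\operatorname{dist}^2}\Big\},$$

where we restrict $y$ to the segment from $\alpha$ to its nearest solution. Updates made from gaps in $(x,2x]$ lower $f$ by at most $2x$ in total, so their expected number is at most $4l(1+\Lambda(x))$. By (19), the randomized method needs $O(\theta^2\log(2l/\epsilon)+\theta C)$ passes of $l$ updates in expectation.

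## 6. Discussions and Conclusions

In the range of Corollary 2.6, the constant $\rho^3\theta^2Cl^2$ in (2) can be replaced by $\rho^2\log_2^2(4l/\rho)\,\theta(\theta+C)$, and by nothing smaller apart from an absolute factor. By (18), the constant in (4) is optimal in the same sense.

The upper bounds hold for all values of the parameters. They also allow a new permutation in each cycle, because Lemma A.2 applies to every order.

The lower bounds use one fixed order and about $l/6$ features. Their threshold $\theta_0(l,\rho)$ comes from general position and continuity arguments, and we have not estimated it. Better bounds may hold for moderate $\theta$, for few features, or for random permutations.

## Appendix A. Properties of One Cycle

Both lemmas use known arguments. See Gladin and Ibodova (2026, Appendix A) for the first and Oswald (1994) for the second.

**Lemma A.1** *Let $P$ be positive semidefinite with unit diagonal, and let $T=T(P)$. Suppose that $h(\gamma)=\frac12\gamma^\top P\gamma-\mathbf 1^\top\gamma$ has a minimizer $\bar\gamma$ on a possibly unbounded box. Let one cycle take $\gamma$ to $\gamma^+=\gamma+y$, and put $p=P\gamma-\mathbf 1+(I+T)y$. Then $p_i>0$ only if $\gamma_i^+$ is at its lower bound, and $p_i<0$ only if it is at its upper bound. Moreover,*

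$$h(\gamma)-h(\gamma^+)\ge\tfrac12\|y\|^2,\qquad h(\gamma^+)-h(\bar\gamma)\le\|T\|\,\|y\|\,\|\gamma^+-\bar\gamma\|.$$

**Proof** The number $p_i$ is the $i$th partial derivative just after update $i$, which gives the sign conditions. That update lowers $h$ by $\frac12y_i^2-p_iy_i\ge\frac12y_i^2$. Finally, $\nabla h(\gamma^+)=p+T^\top y$ and $p^\top(\gamma^+-\bar\gamma)\le0$, so convexity gives the last inequality. ∎

**Lemma A.2** *Under Assumption 2.2, $\|T(E^\top E)\|\le\beta$.*

**Proof** Halve the index range recursively $\lceil\log_2(l/\rho)\rceil$ times. The rectangular blocks split off at one level occupy disjoint rows and disjoint columns, so together they have norm at most $\rho$. The remaining triangles have at most $\rho$ entries in each row and column, each of absolute value at most one. They also contribute at most $\rho$. ∎

## Appendix B. Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2** Let $N=\lfloor m/(12\lambda)\rfloor$. Then $N\ge1$ and $N+1\ge l/\rho$. Define $P^\circ=\sum_k\lambda_k\varphi_k\varphi_k^*$, with frequencies modulo $m$, where

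- $\lambda_k=0$ at the $d$ frequencies listed in the lemma;
- $\lambda_k=\lambda$ for $k=\pm(m/6+j)$, $1\le j\le N$;
- $\lambda_k=\nu\equiv(m-2N\lambda)/(m-2N-d)$ otherwise.

This matrix is real and circulant with trace $m$, so its diagonal is one. Also $5/6\le\nu\le2$.

Write $\varpi=\exp(2\pi\mathrm i/m)$. For kernel frequencies $a$ and $b$, summing a geometric series gives

$$\varphi_a^*T(P^\circ)\varphi_b=\frac1{m^2}\sum_{k:\lambda_k\ne0}\lambda_k\sum_{j=0}^{m-1}\frac{\varpi^{(k-a)j}-\varpi^{(b-a)j}}{1-\varpi^{b-k}}.$$

This is zero if $a\ne b$. If $a=b$, the identity $1/(1-e^{\mathrm ix})=\frac12+\frac{\mathrm i}2\cot\frac x2$ shows that it equals

$$-\frac12+\mathrm i\sigma_a,\qquad\sigma_a\equiv\frac1{2m}\sum_{k\ne a}\lambda_k\cot\frac{\pi(k-a)}m.$$

By symmetry, $\sigma_{5m/6}=-\sigma_{m/6}$ and $\sigma_{m/2}=0$.

Take $a=m/6$ and $\sigma=\sigma_a$. The cotangents sum to zero over all $k\ne a$. Over the non-kernel frequencies, they therefore sum to $0$ if $d=3$ and to $1/\sqrt3$ if $d=2$. Using $\cot(\pi j/m)\ge m/(4j)\ge2$ for $j\le N$, we get

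$$\sigma\ge\frac{\lambda-\nu}{2m}\sum_{j=1}^N\Big(\cot\frac{\pi j}m-\cot\Big(\frac\pi3+\frac{\pi j}m\Big)\Big)\ge\frac\lambda{4m}\sum_{j=1}^N\frac m{8j}\ge\frac\lambda{32}\max\Big\{1,\ln\frac l\rho\Big\}.$$

The last expression is at least $\beta/12000$. ∎

**Proof of Lemma 3.3** Let the columns of $Y$ be an orthonormal basis of $\mathcal N^\perp$, chosen continuously near $\mathcal N^\circ$, and let $\Pi=YY^\top$. The equation

$$\operatorname{diag}\big(\Pi(P^\circ+\operatorname{Diag}\tau)\Pi\big)=g$$

is a linear system for $\tau$ with matrix $(\Pi_{ij}^2)$. At $\Pi^\circ$, this matrix has diagonal entries $(1-3/m)^2$ and row sums $1-3/m$, so it is strictly diagonally dominant.

Near the unperturbed pair, the solution $\tau$ is therefore unique, small, continuous, and affine in $g$. Take $H=(Y^\top(P^\circ+\operatorname{Diag}\tau)Y)^{1/2}Y^\top$. ∎

## Appendix C. Hoffman Constants of the Examples

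Let $\bar E$ be $E$ with the row $\mathbf 1^\top$ appended.

**Lemma C.1** *We have $\theta(E)\le1+\max(\|\bar v\|+\|\bar E^\top\bar v\|)$. The maximum is over nonsingular square submatrices of $\bar E$, with column set $F$, and vectors $\bar v$ supported on their rows with $\|(\bar E^\top\bar v)_F\|\le1$.*

**Proof** For an admissible triple, put $\bar v=(v,s)$. The rows in its support remain independent on $\{i\mid u_i=0\}$. Choose $F$ within that set to obtain a nonsingular submatrix. Then $\|(\bar E^\top\bar v)_F\|\le1$ and $\|u\|\le1+\|\bar E^\top\bar v\|$. ∎

A submatrix that is nonsingular at $t=0$, or at $\eta=0$, contributes $O(1)$ to this maximum. We choose $U$ so that most submatrices are of this kind.

If $M$ has $k$ independent columns, each $k\times k$ minor of $UM$ is a nonzero analytic function on the special orthogonal group. So for any finite family of such $M$, a dense set of rotations makes all these minors nonzero. We call these rotations *generic*. We apply this to linearly independent sets of columns, and to the differences within affinely independent sets. The latter handles submatrices that contain a constant row.

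Below, $n_i^\top$ denotes the $i$th row of $K$.

**Lemma C.2** *In Section 3.3, one can choose $K$ arbitrarily near its unperturbed value, and then $U$ and $\delta$, so that $\theta(E)\le16/t$ for small $t>0$ and both choices of $x^*$.*

**Proof** The unperturbed rows are vertices of a regular hexagon. Add distinct tiny multiples of $(1,0)$ that sum to zero. Then make a much smaller generic perturbation that preserves the sum, and orthonormalize the columns. We obtain $K$ such that:

- any two $n_i$ are linearly independent, and no three are collinear;
- $\|n_i\|<2/\sqrt m$;
- the direction of every $n_a$, and of every $n_a-n_b$ with $a\ne b$, is within $1^\circ$ of a multiple of $30^\circ$.

By the first property, any $m-3$ columns of $H_0$ are linearly independent and any $m-2$ are affinely independent.

Let $u_i\in\mathbb R^2$ consist of the last two entries in row $i$ of $U$. There is a rotation in which one $u_i$ is a unit vector at angle $15^\circ$ and the others have length $(m-2)^{-1/2}$ and angle $105^\circ$. Choose a generic $U$ so near it that these angles change by less than $1^\circ$.

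A nonsingular submatrix uses distinct columns of $Z$ and at most one of the two constant rows of $\bar E$. Let $k$ be the number of its other rows. If $k\le m-3$, it is nonsingular at $t=0$.

So let $k\in\{m-2,m-1\}$. Write the coefficients of the nonconstant rows as $U(q;z)$, with $z\in\mathbb R^2$. Up to repetitions, the entries of $\bar E^\top\bar v$ are those of

$$y=s\mathbf 1+H_t^\top q+tL^\top z,$$

where $s=0$ if no constant row is used. From $\|y_F\|\le1$ and the independence properties above,

$$|s|+\|q\|=O(1+t\|z\|). \tag{20}$$

We test $y$ against the following vectors $w$.

| $k$ | Constant row | Omitted columns | $w$ | Allowed $x\in\mathbb R^2$ |
|---|---|---|---|---|
| $m-1$ | yes | none | $Kx$ | all |
| $m-1$ | no | $a$ | $Kx-(n_a^\top x)\mathbf 1$ | all |
| $m-2$ | yes | $a$ | $Kx$ | $x\perp n_a$ |
| $m-2$ | no | $a,b$ | $Kx-(n_a^\top x)\mathbf 1$ | $x\perp n_a-n_b$ |

In each case, $w$ is supported on $F$ and $w^\top y=tz^\top Lw$. Also $\|w\|\le\sqrt5\|x\|$ and $\|Lw-x\|\le16\delta\|x\|$. For small $\delta$, therefore,

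$$t|z^\top Lw|\le\|w\|\le3\|Lw\|. \tag{21}$$

If $k=m-1$, then $Lw$ ranges over $\mathbb R^2$, so $t\|z\|\le3$.

If $k=m-2$, some row $i$ of $U$ is omitted and its coefficient is zero. By (20), $u_i^\top z=O(1+t\|z\|)$. The cosine of the angle between an allowed $x\ne0$ and the line $u_i^\perp$ has absolute value at least $\sin13^\circ>0.22$. For small $\delta$, the corresponding value for $Lw$ is at least $1/5$. Splitting $z$ along $u_i$ and $u_i^\perp$ in (21) gives $t\|z\|\le15+O(t)(1+t\|z\|)$.

In all cases, $t\|z\|\le15+o(1)$, while $s$, $q$, and $y$ are $O(1)$. Lemma C.1 completes the proof. ∎

**Lemma C.3** *In Section 3.4, one can choose an arbitrarily small perturbation of $K^\circ$, and then $U$, so that $\theta(E)\le16m/\eta$ for small $\eta>0$.*

**Proof** *Choice of the perturbation.* Replace each row $\pm e_j$ by $\pm(e_j+\tau_ie_{j+1})$. For each $j$, take the $\tau_i$ tiny and distinct, zero at the special index, and with signed sum zero. Every cross product of two different rows is then nonzero and nearly parallel to a coordinate axis. Thus

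$$|\mathbf 1^\top(n_a\times n_b)|>\tfrac12\|n_a\times n_b\|,\qquad a\ne b. \tag{22}$$

Make a much smaller perturbation, preserving (22) and the zero column sums, so that

$$\det\Big(n_a,\ n_b,\ \sum_{i\in J}n_i\Big)\ne0 \tag{23}$$

whenever $a\ne b$ and $J$ is a nonempty proper subset of the other indices. This is possible because each determinant is a nonzero polynomial on the space of matrices with zero column sums. Indeed, a row outside $J\cup\{a,b\}$ can absorb that constraint.

Finally, restore the special rows by multiplying on the right by a matrix near $I$. This preserves (22), (23), and the zero sums. Inequality (22) also persists for small $\eta$.

Let $Z_0$ be $Z$ at $\eta=0$. It has $n=m-3$ rows. By (23) with $|J|=1$, any $n$ of its columns are independent. Choose $U$ generic.

*Submatrices that contribute $O(1)$.* Consider a submatrix that is nonsingular for some small $\eta>0$. Its columns correspond to distinct points $\pm z_i$. If it omits the row $\mathbf 1^\top$, it uses at most $n$ points with distinct indices, so it is nonsingular at $\eta=0$.

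If it contains that row, it uses at most $n+1$ points and at most one pair $\{z_i,-z_i\}$, since two pairs are affinely dependent. It is nonsingular at $\eta=0$ if the points are affinely independent there. This holds when at most $n$ different indices occur, because the only possible linear relation is $z_i+(-z_i)=0$, whose coefficients sum to $2$.

Otherwise every index except two, say $a$ and $b$, occurs once. The only relation among these $z_i$ has coefficient vector $w=K(n_a\times n_b)$. Let $J$ be the set of indices taken with a minus sign. At $\eta=0$, the relation among the signed points has coefficient sum $-2\sum_{i\in J}w_i$. By (23), this is nonzero unless all signs agree.

*The remaining submatrices.* These use all $n+1$ rows and $m-2$ points of the same sign. Write $\bar v=(\pm v,s)$ according to that sign, so that $\|(Z^\top v+s\mathbf 1)_F\|\le1$. Multiply by $w$ and use $\|K\|\le\sqrt m$, $K^\top\mathbf 1=-\eta\mathbf 1$, and (22). This gives

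$$|s|\le\frac{\|w\|}{|\mathbf 1^\top w|}\le\frac{2\sqrt m}\eta.$$

At $\eta=0$, the vector $\mathbf 1$ is orthogonal to the kernel. So $Z_0^\top v_0=\mathbf 1$ has a solution, with $\|v_0\|^2=\mathbf 1^\top P^\dagger\mathbf 1<2m$. By continuity of $Z$,

$$\big(Z^\top(v+sv_0)\big)_F=(Z^\top v+s\mathbf 1)_F+s\big((Z-Z_0)^\top v_0\big)_F=o(1/\eta).$$

The columns of $Z_0$ in $F$ span $\mathbb R^n$, so $v=-sv_0+o(1/\eta)$. Each entry of $\bar E^\top\bar v$ is then $0$ or $2s$, up to $o(1/\eta)$. Since $l\le7m$, Lemma C.1 gives

$$\theta(E)\le\frac{2\sqrt m}\eta\big(1+\sqrt{2m}+2\sqrt{7m}\big)+o(1/\eta)\le\frac{16m}\eta$$

for small $\eta$. ∎
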